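# The Irreducible Error of One-Ply Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic guarantees for model-based reinforcement learning with Monte Carlo planning contain an error term attributed to the rollout policy. That term is so large that the rollout policy satisfies the guarantee without planning at all. This paper determines how much error is actually irreducible. Consider the policies that make no trajectory more than $C$ times as likely as the rollout policy does. The rollout policy earns a $1/C$ fraction of the best value among them, and in the worst case greedy one-ply planning earns no more. A new one-ply planner earns a fraction $\rho\approx 2/\sqrt C$, given for $C\ge 2/(1-e^{-2})$ by $\rho\ln\frac1{1-\rho}=\frac4C$ and for smaller $C$ by $\rho=\frac{e^2+1}{e^2+C}$. This fraction is exactly optimal among all planners, including UCT, that simulate trajectories from the current state on a budget independent of the number of states. Combined with DAgger, the planner approaches the same fraction from a learned model, up to a model error term that involves neither an expert nor a mismatch coefficient.

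## 1 Introduction

A model-based reinforcement learning agent can fall short because its model is wrong or because its planner is weak. In large problems both are usually true. To judge what better system identification could accomplish, one needs to know how much would be lost even with a perfect model.

Ross and Bagnell (2012) gave agnostic guarantees for the DAgger algorithm that are informative when the planner is nearly optimal. Talvitie (2015) considered instead one-ply Monte Carlo planning (Tesauro and Galperin 1996), which scores each action by rollouts of a fixed policy $\pi_r$ and takes the best. His bound, and its refinement in Talvitie (2017), charges the planner a term of the form $\frac{2}{1-\gamma}\|\mathcal TV^{\pi_r}-V^{\pi_r}\|_\infty$, where $\mathcal T$ is the Bellman optimality operator. However, $\mathcal T$ is a contraction, so
$$\|V^*-V^{\pi_r}\|_\infty\le\tfrac1{1-\gamma}\|\mathcal TV^{\pi_r}-V^{\pi_r}\|_\infty .$$
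An agent that discards its model and executes $\pi_r$ therefore meets the guarantee. This leaves open what one ply of planning is worth.

Several lines of work bear on the question. Greedy planning with exact rollout values is never worse than its rollout policy (see Bertsekas, Tsitsiklis, and Wu 1997), and worst-case ratios are known for particular problems such as knapsack (Bertazzi 2012). Hansson and Wahlberg (2026) give sharp bounds in terms of the error of an approximate value function. Laidlaw, Russell, and Dragan (2023) find that acting greedily on random rollouts is often optimal in benchmarks. Vemula et al. (2023) avoid optimal planning by solving a classification problem on an exploration distribution. None of these identifies the best guarantee that rollouts can support in a general stochastic environment.

This paper measures the rollout policy by its trajectory-level mismatch $C$ with a good policy, as in analyses of best-of-$N$ sampling (Huang et al. 2025). With deterministic dynamics, enough rollouts overcome any finite mismatch, because the best rollout can be replayed. With stochastic dynamics a rollout may have succeeded by skill or by luck, and the planner may be unable to tell which. We will see that this ambiguity has an exact price. Section 3 derives a planner that earns a fraction $\rho(C)$ of the good policy's value, Section 4 shows that no larger fraction is possible, and Section 5 carries the guarantee over to the agnostic setting.

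The closest existing rule is the reward-weighted update, which plays each action in proportion to its rollout probability times its value (Dayan and Hinton 1997). It has been studied as an iterative optimizer (Štrupl et al. 2022; Brun and Sun 2026) and as a $\chi^2$ trust-region step (Russo 2026). Section 3.2 shows that a single such update is already asymptotically optimal as $C$ grows. The exact constant requires a planner with memory. Its analysis uses the special-function method of Burkholder (1984), and the matching example is modeled on the bi-martingales of Aumann and Hart (1986).

## 2 Preliminaries

Consider a finite Markov decision process (MDP) with actions $\mathcal A$, initial distribution $\mu$, transition probabilities $P^a_{s,s'}$, known rewards $R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. Policies may be randomized and history dependent.

It is convenient to treat discounting as termination. An *episode* $(s_1,a_1,\dots,s_T,a_T)$ ends after each action with probability $1-\gamma$, and its *payoff* is $R=R(s_T,a_T)$. Then $J(\pi)=\mathrm E_\pi[R]$ is $1-\gamma$ times the expected discounted return, and the distribution $D^\pi_\mu$ of $(s_T,a_T)$ is the discounted state-action distribution.

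Fix a stationary rollout policy $\pi_r$ that gives every action positive probability. Write $J_r=J(\pi_r)$, and let $V$ and $Q$ be its normalized value functions:
$$V(s)=\sum_a\pi_r(a\mid s)Q(s,a),\qquad Q(s,a)=(1-\gamma)R(s,a)+\gamma\sum_{s'}P^a_{s,s'}V(s').$$
For a policy $\pi$ define the likelihood ratio
$$W^\pi_t=\prod_{i\le t}\frac{\pi(a_i\mid s_1,a_1,\dots,s_i)}{\pi_r(a_i\mid s_i)},\qquad W^\pi=W^\pi_T .$$
For $C>1$, let $\Pi_C$ be the set of policies with $W_t^\pi\le C$ on every state-action sequence, and let $J_C=\sup_{\pi\in\Pi_C}J(\pi)$. The set $\Pi_C$ does not depend on the dynamics. To bound $J_C$ from below it suffices to check feasible sequences, since a policy can switch to $\pi_r$ after an impossible event.

### 2.1 Rollout Planners

A *rollout planner* with budget $n$ simulates at most $n$ trajectories from its current state before each real action. It may choose the simulated actions however it likes, it sees every simulated state, and it may remember everything. It has no other access to the dynamics. One-ply Monte Carlo and UCT (Kocsis and Szepesvári 2006) are rollout planners. Sparse sampling (Kearns, Mansour, and Ng 2002), which branches from simulated states, is not.

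In the worst case the usual greedy rule gains nothing over $\pi_r$.

**Proposition 1.** *Both $\pi_r$ and the policy greedy with respect to $Q$ have value at least $J_C/C$. For neither can $1/C$ be replaced by a larger constant.*

*Proof.* For $\pi\in\Pi_C$ we have $J(\pi)=\mathrm E_{\pi_r}[RW^\pi]\le CJ_r$. The greedy policy is at least as good as $\pi_r$ by the policy improvement theorem.

Now take a small $\delta>0$ and let $q=1/(C(1-\delta))$. In the first state, $\pi_r$ quits for payoff $q+\delta$ with probability $\delta$ and otherwise continues. In the second state it takes an action with payoff 1 with probability $q$, and otherwise an action with payoff 0. Payoffs are delivered by absorbing states entered at time 3. Continuing and then taking payoff 1 has likelihood ratio $C$. The greedy policy quits, and $q+\delta\to1/C$ as $\delta\to0$. □

The constant that replaces $1/C$ is defined as follows. Let $C_0=2/(1-e^{-2})\approx2.31$. Then
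$$\rho(C)=\frac{e^2+1}{e^2+C}\ \text{ if } C\le C_0,\qquad\quad \rho(C)\ln\frac1{1-\rho(C)}=\frac4C\ \text{ if } C\ge C_0 .$$
Both definitions give $1-e^{-2}$ at $C_0$. As $C\to\infty$, $\rho(C)=2/\sqrt C-1/C+O(C^{-3/2})$. Since $\rho\le\ln\frac1{1-\rho}$ and $C_0<4$, we always have
$$\rho(C)^2\,C\le4. \tag{1}$$

## 3 An Optimal One-Ply Planner

The greedy rule fails because an action that looks slightly worse may conceal a much better policy. The remedy is to reserve some probability for every action and to spend only the remainder greedily.

Let $g(y)=\frac14\ln\frac1{1-y}$, with $g(1)=\infty$. For $0<y\le p$ define the *reserve*
$$X(p,y)=\begin{cases}g(y) & \text{if } p+y\le2,\\[2pt] g(2-p)+\dfrac{p+y-2}{4(p-1)} & \text{if } p+y>2\text{ and } p<2,\\[6pt] y/p^2 & \text{if } p\ge2.\end{cases}$$
The three expressions agree on their common boundaries, and the middle one has $p$-derivative $\frac{2-p-y}{4(p-1)^2}<0$. So $X(\cdot,y)$ is positive, continuous, and nonincreasing, with limit 0. It is finite except at $p=y=1$.

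Let $x_0=1/(C\rho(C))$. Let $y_0=\rho(C)$ if $C\ge C_0$, and $y_0=1+(4x_0-3)e^{-2}$ otherwise.

> **Algorithm 1** Optimal One-Ply Monte Carlo
>
> **Require:** rollout policy $\pi_r$, mismatch $C$
>
> Initialize $(x,y)\leftarrow(x_0,y_0)$. At each real state $s$, with $q_a=\pi_r(a\mid s)$:
> 1. Use rollouts of $\pi_r$ to obtain positive estimates $\bar Q(a)$ of $Q(s,a)$.
> 2. Set $y_a\leftarrow y\,\bar Q(a)\big/\sum_{a'}q_{a'}\bar Q(a')$ for every $a$.
> 3. Find the least $p\ge\max_ay_a$ with $\sum_aq_aX(p,y_a)\le x$. Set $x_a\leftarrow X(p,y_a)$.
> 4. If $\sum_aq_ax_a<x$, increase $x_a$ for one action maximizing $y_a$ until equality holds.
> 5. Take action $a$ with probability $q_ax_a/x$. Set $(x,y)\leftarrow(x_a,y_a)$.

The planner carries two numbers. The ratio $y/y_0$ is the factor by which its actions so far have multiplied the rollout value. The ratio $x/x_0$ is the factor by which it has made those actions more likely than $\pi_r$ would have. The parameter $p$ acts as a price, which rises until the reserves are affordable.

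**Lemma 2.** *Suppose all rewards are positive (they may exceed 1). Suppose the estimates in Algorithm 1 are drawn from a distribution depending only on the current state and satisfy $|\ln\bar Q(a)-\ln Q(s,a)|\le\eta/2$, where $\gamma e^\eta<1$. Then the resulting policy $\sigma$ satisfies, for every $\pi\in\Pi_C$,*
$$\mathrm E_\sigma[Re^{\eta T}]\ge\rho(C)\,\mathrm E_\pi[Re^{-\eta T}].$$
*In particular, with exact values, $J(\sigma)\ge\rho(C)J_C$.*

Note that the ratio does not depend on the horizon or on the numbers of states and actions. The proof is given in Section 3.1. Accounting for sampling error yields the main result of this section.

**Theorem 1.** *For every $C>1$ and $\epsilon\in(0,1)$, Algorithm 1 can be run with $O\big(\epsilon^{-4}(1-\gamma)^{-2}\ln\frac{2|\mathcal A|}{\epsilon(1-\gamma)}\big)$ rollouts per action at each step so that, in every MDP,*
$$J(\sigma)\ge\rho(C)J_C-\epsilon .$$

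*Proof.* Let $b=\epsilon/4$ and $e^\eta=1+\epsilon(1-\gamma)/10$. Let $\bar Q(a)$ be $b$ plus the average payoff of the rollouts that begin with $a$. By Hoeffding's inequality, the stated budget puts every $\bar Q(a)$ within $b\eta/4$ of $Q(s,a)+b$, except with probability $\epsilon(1-\gamma)/4$ per step. Let $\sigma'$ be the idealized planner that substitutes exact values whenever this fails. Since $\mathrm E[T]=1/(1-\gamma)$, we have $J(\sigma)\ge J(\sigma')-\epsilon/4$.

Lemma 2 applies to $\sigma'$ with the rewards $R+b\le5/4$. Moreover,
$$\mathrm E[1-e^{-\eta T}]\le\mathrm E[e^{\eta T}-1]=\frac{e^\eta-1}{1-\gamma e^\eta}\le\frac\epsilon5 .$$
Hence $J(\sigma')+b+\epsilon/4\ge\rho(C)J(\pi)-\epsilon/4$ for every $\pi\in\Pi_C$. □

### 3.1 Proof of Lemma 2

The first step removes luck from the problem. Define the *tilted dynamics* as follows. The initial state is $s$ with probability $\mu(s)V(s)/J_r$. After $(s,a)$, the episode ends with probability $(1-\gamma)R(s,a)/Q(s,a)$ and moves to $s'$ with probability $\gamma P^a_{s,s'}V(s')/Q(s,a)$. These probabilities sum to one by the Bellman equation. They are the success-conditioned dynamics familiar from control as inference (Levine 2018).

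Let $\tilde{\mathrm E}$ denote expectation under the tilted dynamics with actions still drawn from $\pi_r$. The estimates $\bar Q$ are regarded as part of the history, with the same conditional distribution under both dynamics. Let
$$Z_t=\prod_{i\le t}\frac{Q(s_i,a_i)}{V(s_i)},\qquad Z=Z_T .$$

**Lemma 3.** *If all rewards are positive, then for every policy $\pi$ and every nonnegative function $f$ of the episode,*
$$\tilde{\mathrm E}[W^\pi]=1,\qquad \mathrm E_\pi[Rf]=J_r\,\tilde{\mathrm E}[W^\pi Zf],\qquad \tilde{\mathrm E}[W_t^\pi Z_t;\,T>t]\le\frac{\gamma^t\max R}{J_r}.$$

*Proof.* The tilted termination probabilities are bounded away from zero, so tilted episodes end almost surely under any policy. This is the first claim. Under a fixed policy, the ratio of an episode's tilted probability to its true probability is
$$\frac{V(s_1)}{J_r}\cdot\prod_{i<T}\frac{V(s_{i+1})}{Q(s_i,a_i)}\cdot\frac{R}{Q(s_T,a_T)}=\frac R{J_rZ},$$
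which gives the second. For an unfinished episode ending in $s_{t+1}$, the ratio is $V(s_{t+1})/(J_rZ_t)$. So the third expectation equals $\mathrm E_\pi[V(s_{t+1});T>t]/J_r$, and $\Pr(T>t)=\gamma^t$. □

The second step finds a potential that the planner's decisions do not decrease on average.

**Lemma 4.** *There is a function $\Phi$ on $(0,\infty)^2$ such that*

*(a) $xy-y\le\Phi(x,y)\le xy-(y-1)_+$;*

*(b) $\sum_aq_a\Phi(x_a,y_a)\ge\Phi(x,y)$ at every step of Algorithm 1;*

*(c) $\Phi(x_0,y_0)=1/C$.*

*Proof.* For $0<y\le p$ let
$$F(p,y)=\begin{cases}-(p-y)\,g(y) & \text{if } p+y\le2,\\[2pt] -(p-y)\,g(2-p)-\frac12(p+y-2) & \text{if } p+y>2\text{ and }p<2,\\[2pt] -y+y/p & \text{if } p\ge2,\end{cases}$$
with $F(1,1)=0$. This function is continuous in each argument, and $F(y,y)=-(y-1)_+$.

Differentiation gives $\partial_pF=-X$ in each region. Thus $F$ is convex and decreasing in $p$, with limit $-y$.

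The function is also convex in $y$. In the first region,
$$\partial_y^2F=\frac{2-p-y}{4(1-y)^2}\ge0,$$
and in the other two it is affine in $y$. Two regions meet at a fixed $p$ only when $1<p<2$ and $y=2-p$, and there both one-sided slopes equal $g(2-p)-\frac12$.

Define
$$\Phi(x,y)=\inf_{p\ge y}\,[\,px+F(p,y)\,].$$
The lower bound in (a) follows from $F\ge-y$, and the upper bound from taking $p=y$. By convexity, $p$ attains the infimum if
$$x=X(p,y),\qquad\text{or}\qquad p=y\ \text{ and }\ x\ge X(p,y). \tag{2}$$

For (b), let $p$ be the price chosen in line 3. By continuity, line 4 has an effect only if $p=\max_ay_a$. So this one price satisfies (2) for every pair $(x_a,y_a)$. Since $\sum_aq_ax_a=x$ and $\sum_aq_ay_a=y$, convexity in $y$ gives
$$\sum_aq_a\Phi(x_a,y_a)=px+\sum_aq_aF(p,y_a)\ge px+F(p,y)\ge\Phi(x,y).$$

For (c), first let $C\ge C_0$. The equation defining $\rho(C)$ says that $x_0=g(y_0)=X(y_0,y_0)$. So $p=y_0$ satisfies (2), and $\Phi(x_0,y_0)=x_0y_0=1/C$.

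Now let $C<C_0$ and take $p=1+e^{-2}$. Then $x_0=(1/C+e^{-2})/p\in(\frac12,1)$, so $2-p<y_0<p$. Using $g(2-p)=\frac12$, we get $X(p,y_0)=x_0$ and $F(p,y_0)=-e^{-2}$. So $\Phi(x_0,y_0)=px_0-e^{-2}=1/C$. □

*Proof of Lemma 2.* Let $(x_t,y_t)$ be the pair that Algorithm 1 computes from the first $t$ steps of a history. By lines 5 and 2,
$$x_t=x_0W^\sigma_t,\qquad e^{-\eta t}\le \frac{y_t}{y_0Z_t}\le e^{\eta t}. \tag{3}$$
The pair changes only when an action is taken, and under $\tilde{\mathrm E}$ actions are drawn from $\pi_r$. By Lemma 4(b), $\Phi(x_{t\wedge T},y_{t\wedge T})$ is therefore a submartingale; it is bounded for each fixed $t$ by part (a). Parts (a) and (c) give
$$\frac1C+\tilde{\mathrm E}[(y_T-1)_+;\,T\le t]\le\tilde{\mathrm E}[x_Ty_T;\,T\le t]+\tilde{\mathrm E}[x_ty_t;\,T>t].$$
By (3) and Lemma 3, the last term is $O((\gamma e^\eta)^t)$. Letting $t\to\infty$,
$$1+C\,\tilde{\mathrm E}[(y_T-1)_+]\le C\,\tilde{\mathrm E}[x_Ty_T].$$
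For $\pi\in\Pi_C$ we have $W^\pi y_T\le W^\pi+C(y_T-1)_+$ and $\tilde{\mathrm E}[W^\pi]=1$. Hence $\tilde{\mathrm E}[W^\pi y_T]\le C\,\tilde{\mathrm E}[x_Ty_T]$. Substituting (3),
$$\tilde{\mathrm E}[W^\pi Ze^{-\eta T}]\le Cx_0\,\tilde{\mathrm E}[W^\sigma Ze^{\eta T}].$$
The result follows from Lemma 3 and $Cx_0=1/\rho(C)$. □

### 3.2 Relationship to Reward Weighting

For small $y$ the reserve $g(y)$ is close to $y/4$, which suggests a memoryless approximation. The *proportional planner* repeats the following until it accepts an action. It draws $a\sim\pi_r(\cdot\mid s)$ and accepts it outright with probability $1/(n+1)$. Otherwise it runs one rollout of $\pi_r$ beginning with $a$, and accepts with probability equal to the payoff.

This uses at most $n$ rollouts on average. It selects $a$ with probability proportional to $\pi_r(a\mid s)(Q(s,a)+1/n)$, so it performs one reward-weighted update. The order $C^{-1/2}$ in the next bound is in the spirit of the analysis of alternating minimization by Csiszár and Tusnády (1984). What matters here is that the leading constant agrees with that of $\rho(C)$.

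**Proposition 5.** *The proportional planner $\sigma$ satisfies $J(\sigma)\ge\frac2{1+\sqrt C}J_C-\frac1n$ for all $C>1$ simultaneously.*

*Proof.* Add $1/n$ to every reward. It suffices to prove the bound without its last term in this shifted MDP, where $W^\sigma=Z$. Take $\pi\in\Pi_C$ and let $r=J(\pi)/J_r$. With moments taken under $\tilde{\mathrm E}$, Lemma 3 gives
$$\mathrm{Var}(Z)=J(\sigma)/J_r-1,\qquad \mathrm{Cov}(Z,W^\pi)=r-1,\qquad \mathrm{Var}(W^\pi)\le C-1 .$$
By the Cauchy–Schwarz inequality,
$$\frac{J(\sigma)}{J(\pi)}\ge\frac1r\Big(1+\frac{(r-1)^2}{C-1}\Big)=\frac{C/r+r-2}{C-1}\ge\frac{2\sqrt C-2}{C-1}=\frac2{1+\sqrt C}.\qquad\square$$

| $C$ | 2 | 4 | 10 | 100 |
|---|---|---|---|---|
| Rollout policy or greedy planner | 0.500 | 0.250 | 0.100 | 0.010 |
| Proportional planner | 0.828 | 0.667 | 0.481 | 0.182 |
| Algorithm 1 | 0.893 | 0.741 | 0.530 | 0.190 |

Table 1: Guaranteed fraction of $J_C$ in the limit of many rollouts.

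## 4 A Matching Bound for All Rollout Planners

Algorithm 1 uses only the average payoffs of its rollouts. One might hope to do better by steering the rollouts, inspecting their states, or growing a tree. In the worst case none of this helps.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $C>1$, and $\rho'>\rho(C)$. There exist $K$ and $\epsilon>0$ such that, for every $n$ and every rollout planner $\sigma$ with budget $n$, some MDP with $K$ actions and uniform $\pi_r$ has*
$$J(\sigma)\le\rho'J_C-\epsilon .$$

The example alternates two kinds of decision. At an *offer*, the agent may take a prize or continue toward larger ones. At a *guess*, some actions continue and others settle for a small payoff, but all have the same rollout value. The risk of each guess is tuned to cancel the growth of the prize. So the planner gains nothing by continuing, while a policy that knows the right actions does.

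Every transition also leads to one of many randomly labeled copies of its destination. This exploits the known difficulty that tree search rarely revisits a state under wide stochastic branching (Couëtoux et al. 2011).

### 4.1 Proof of Theorem 2

**Types.** We first describe a layered graph of *types*. Each type before the last layer has a list of $K$ children, where $K$ is a common denominator of the fractions below. A *settled* type $S(w)$, with $w\in[0,2]$, has as its only child the copy of $S(w)$ in the next layer. Call it a *prize* if $w>1$.

Fix integers $0<j<m$. For $j\le i<m$:

- The offer $O_i$ has a fraction $\frac1{2i+1}$ of its children equal to $S(1+\frac im)$. The rest are $G_i$.
- The guess $G_i$ has a fraction $\frac1{2i+2}$ of its children equal to $S(1-\frac{i+1}m)$. The rest are $O_{i+1}$.

Set $O_m=S(0)$. The root depends on a rational number $u\in(0,1)$:

- If $C>C_0$, the root is a guess. A fraction $u$ of its children are $O_j$ and the rest are $S(1-\frac jm)$.
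- If $C\le C_0$, the root is an offer. A fraction $u$ of its children are $S(1+\frac jm)$ and the rest are $O_j$.

There are $H=2(m-j)+2$ layers, and the last contains only settled types.

Let $y(v)$ be the expected final $w$ of a walk from type $v$ that picks children uniformly. Backward induction gives $y(O_i)=1-\frac im$ and $y(G_i)=1-\frac{i+1}m$. In particular, all children of a guess have the same $y$.

Let $p(v)$ equal $w$ at $S(w)$, the maximum of $p$ over the children at an offer, and the average at a guess. Since
$$\tfrac1{2i+2}\big(1-\tfrac{i+1}m\big)+\tfrac{2i+1}{2i+2}\big(1+\tfrac{i+1}m\big)=1+\tfrac im ,$$
backward induction gives $p(G_i)\le1+\frac im$ and $p(O_i)=1+\frac im$ for $i<m$.

**The MDP.** A state is a triple consisting of a type, a shift $z\in\mathbb Z_K$, and an index in $\{1,\dots,M\}$. *Entering* a type means drawing the shift and index uniformly. The initial state is obtained by entering the root, and action $a$ enters child number $a+z \bmod K$. From $S(w)$ in the last layer, every action leads to an absorbing winning state with probability $w/2$, and otherwise to an absorbing losing state. The reward is 1 in the winning state and 0 elsewhere, so $J$ equals $\gamma^H$ times the probability of winning.

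Within each layer, the triples are given labels by a uniformly random bijection. The planner sees only labels.

**The planner's value.** Consider an ideal experiment in which each entered state receives a fresh uniform shift and a uniformly random label not yet used in its layer. The real trajectory and the rollouts enter each layer at most $nH+1$ times. By revealing the bijection as it is needed, we can couple the actual and ideal experiments until an index repeats within a layer. A repeat has probability at most $H(nH+1)^2/M$.

In the ideal experiment, each state entered by a rollout is acted in at most once, and its shift is uniform and hidden. After entering type $v$, the rollout therefore follows a uniform walk on types, independently of its labels and actions. It wins with probability $y(v)/2$, so what the planner observes depends on $v$ only through $y(v)$.

It follows that when the real state is a guess, rollouts reveal nothing about its shift. Conditional on the planner's observations and the real types so far, the next real type is then a uniform child. At an offer, no child has a larger $p$ than its parent. Thus $p$ is a supermartingale along the real trajectory. Averaging over bijections, there is one for which
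$$J(\sigma)\le\frac{\gamma^H}2\,p(\text{root})+\frac{H(nH+1)^2}M. \tag{4}$$

**A better policy.** Let $h(v)$ be the probability that the uniform walk from $v$ ends in a prize. Let $\bar w$ be the expected final $w$ from the root, conditional on a prize. Consider the policy that, at type $v$, takes each action with probability $h(v')/(Kh(v))$, where $v'$ is the child that action enters. From the last layer onward it follows $\pi_r$. Its likelihood ratio telescopes and is at most $1/h(\text{root})$, and its types follow the uniform walk conditioned on a prize. So, for every bijection,
$$h(\text{root})\ge1/C\quad\Longrightarrow\quad J_C\ge\frac{\gamma^H}2\,\bar w. \tag{5}$$

**Choosing the parameters.** The uniform walk passes from $O_i$ to $O_{i+1}$ with probability $\frac{2i}{2i+1}\cdot\frac{2i+1}{2i+2}=\frac i{i+1}$. So from $O_j$ it reaches $O_i$ with probability $j/i$. Let $m\to\infty$ with $j/m\to\delta\in(0,1)$, and write $\lambda=\ln(1/\delta)$. Starting from $O_j$, the probability of a prize and the expectation of $(w-1)_+$ are, respectively,
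$$\sum_{i=j}^{m-1}\frac j{i(2i+1)}\to\frac{1-\delta}2,\qquad\quad \sum_{i=j}^{m-1}\frac j{i(2i+1)}\cdot\frac im\to\frac{\delta\lambda}2 .$$

If $C>C_0$, write $\rho=\rho(C)$ and take $\delta=1-\rho$. Then $u^*=\lambda/2<1$, and at $u=u^*$ the limits are
$$h(\text{root})=\frac{\lambda\rho}4=\frac1C,\qquad p(\text{root})=\rho+\delta\lambda,\qquad \bar w=1+\frac{\delta\lambda}\rho .$$

If $C\le C_0$, take $\delta=e^{-2}$ and let $u^*\in[0,1)$ solve $u+(1-u)\frac{1-\delta}2=\frac1C$. Now $\lambda=2$, so the expectation of $(w-1)_+$ tends to $\delta$ from either child of the root. At $u=u^*$ the limits are
$$h(\text{root})=\frac1C,\qquad p(\text{root})=1+\delta,\qquad \bar w=1+C\delta .$$

In both cases $p(\text{root})/\bar w=\rho(C)$. The limits are continuous in $u$, and that of $h(\text{root})$ is strictly increasing. Choose a rational $u$ slightly above $u^*$, and then large $j$ and $m$, so that $h(\text{root})\ge1/C$ and $p(\text{root})<\rho'\bar w$. This fixes $K$ and $H$ independently of $n$. Let $\epsilon=\frac{\gamma^H}4(\rho'\bar w-p(\text{root}))$. Taking $M\ge H(nH+1)^2/\epsilon$ in (4) and comparing with (5) completes the proof. □

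## 5 DAgger with the Optimal Planner

Theorem 1 holds in every MDP, and hence in every learned model. This lets the original DAgger algorithm inherit it.

Let $\nu$ be an exploration distribution and $c_\nu^\pi=\sup_{s,a}D^\pi_\mu(s,a)/\nu(s,a)$. At iteration $i$, DAgger holds a model $\hat P_i$. Let $\sigma_i$ be the planner of Theorem 1 with its rollouts simulated in $\hat P_i$. DAgger samples real transitions from $\zeta_i=\frac12D^{\sigma_i}_\mu+\frac12\nu$ and passes them to an online learner.

Following Ross and Bagnell (2012), define the loss
$$L_i(P')=\mathrm E_{(s,a)\sim\zeta_i}\big[\mathrm{KL}(P^a_{s,\cdot}\,\|\,P'^a_{s,\cdot})\big].$$
For a model class $\mathcal M$, which need not contain $P$, let $\bar L_{mdl}=\inf_{P'\in\mathcal M}\frac1N\sum_iL_i(P')$. Let $\bar L_{rgt}=\frac1N\sum_iL_i(\hat P_i)-\bar L_{mdl}$ be the average regret, and let $\bar\sigma$ be the uniform mixture of $\sigma_{1:N}$.

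**Theorem 3.** *For every $\pi\in\Pi_C$,*
$$J(\bar\sigma)\ge\rho(C)J(\pi)-\epsilon-\sqrt{\frac{\gamma}{1-\gamma}\big(1+\rho(C)^2c^\pi_\nu\big)\big(\bar L_{mdl}+\bar L_{rgt}\big)}.$$
*In particular, with $\nu=D_\mu^{\pi_r}$,*
$$J(\bar\sigma)\ge\rho(C)J_C-\epsilon-\sqrt{\frac{5\gamma}{1-\gamma}\big(\bar L_{mdl}+\bar L_{rgt}\big)}.$$

*Proof.* Fix $i$. Let $\hat J$ denote value under $\hat P_i$, let $\rho=\rho(C)$, and let $\ell(\xi)=\mathrm E_{(s,a)\sim\xi}[\mathrm{KL}(P^a_{s,\cdot}\|(\hat P_i)^a_{s,\cdot})]$. For any policy $\pi'$, the chain rule shows that the KL divergence from its real episode distribution to its modeled one is $\frac\gamma{1-\gamma}\ell(D_\mu^{\pi'})$. By Pinsker's inequality,
$$|J(\pi')-\hat J(\pi')|\le\sqrt{\tfrac\gamma{2(1-\gamma)}\,\ell(D^{\pi'}_\mu)} .$$
Theorem 1 gives $\hat J(\sigma_i)\ge\rho\hat J(\pi)-\epsilon$. Therefore
$$\rho J(\pi)-\epsilon-J(\sigma_i)\le\sqrt{\tfrac\gamma{2(1-\gamma)}}\Big(\sqrt{\ell(D_\mu^{\sigma_i})}+\rho\sqrt{c_\nu^\pi\,\ell(\nu)}\Big)\le\sqrt{\tfrac\gamma{1-\gamma}(1+\rho^2c^\pi_\nu)L_i(\hat P_i)},$$
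by the Cauchy–Schwarz inequality. Averaging over $i$ and applying Jensen's inequality gives the first claim. If $\nu=D^{\pi_r}_\mu$, then $W^\pi\le C$ implies $c_\nu^\pi\le C$, and (1) gives the second. □

The second bound needs no expert and no resets beyond those to $\mu$. The mismatch coefficient, which multiplies the model error in the bounds of Ross and Bagnell (2012) and Talvitie (2015), has been canceled by $\rho(C)^2$. The same proof applies to the proportional planner, for all $C$ at once, with $2/(1+\sqrt C)$ and $1/n$ in place of $\rho(C)$ and $\epsilon$.

The first bound also applies when $\nu$ comes from an expert $\pi\in\Pi_C$. Talvitie (2015) showed that in this situation model errors in states reached only by rollouts can permanently mislead a greedy planner. With Algorithm 1, errors confined to such states cannot push performance below $\rho(C)J(\pi)-\epsilon$, however large they are. Training on rollout states may still raise performance above that level.

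## 6 Discussion and Future Work

The mismatch $C$ can be large. If $\pi_r$ is uniform and a good policy must control the first $t$ actions, then $C=|\mathcal A|^t$. One ply improves the guarantee from $|\mathcal A|^{-t}$ to about $2|\mathcal A|^{-t/2}$, which halves the exponent but does not remove it. The results are most informative when the rollout policy needs correcting at only a few steps. They are also worst-case statements, and greedy planning may well be better on typical problems. That empirical question is not addressed here.

Theorem 2 does not cover planners that branch from simulated states, such as sparse sampling, nested rollouts, or tree search that reuses stored successors. Nor does it cover planners supplied with a value function. It shows that some such additional resource is necessary to beat $\rho(C)$. The exact constant for two levels of nesting remains open, as does the best trade-off across values of $C$ for a planner that is not told $C$.

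## 7 Conclusions

Against policies within mismatch $C$ of the rollout policy, the irreducible worst-case loss of rollout planning was shown to be exactly a $1-\rho(C)$ fraction of the best value. Greedy selection does not attain this limit, but a one-ply planner with two numbers of memory does, and UCT cannot improve on it. With DAgger, the same planner keeps its guarantee in the agnostic setting, up to a model error term that does not involve $C$ as a factor.
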